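# Exact Johnson–Lindenstrauss Projections from β-Transformations without the Pisot Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Cherkaoui fill a Johnson–Lindenstrauss (JL) matrix with an orbit of the map $x\mapsto\beta x \bmod 1$, and argue that exact reproduction of the orbit calls for a Pisot slope $\beta$. We ask which slopes admit a distance-preserving orbit whose exact state stays small. Such slopes turn out to be dense. Every interval of $(1,\infty)$ contains an algebraic integer, neither Pisot nor Salem, whose periodic orbits give $m\times d$ JL matrices for $N$ points, with the optimal number of rows and states of $O((\log N\log md)^3)$ bits. In the other direction, we give at most $2d+1$ explicit points for which, at the optimal number of rows, every transcendental slope needs a state of size $\Omega(md)$, whatever the seed and the sampling gap. This order is sharp, and the lower bound also covers rational slopes with denominator at least $2\sqrt{md}$. It follows from a bound on the Hankel rank of any sequence that fills a JL matrix row by row.

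**Index Terms.** Johnson–Lindenstrauss, β-expansion, Pisot numbers, limited independence, Hankel rank, deterministic sensing matrices.

## I. Introduction

A prover and an auditor who share a public projection must agree on every entry. A JL projection [2] preserves the distances among $N$ points of $\mathbb R^d$ with $m=O(\varepsilon^{-2}\log N)$ rows, but it has $md$ entries. It is therefore attractive to publish one seed and regenerate the matrix from a chaotic orbit, in the manner of the sensing matrices of Yu *et al.* [3]. This saves space only if the exact state of the orbit is much smaller than the matrix.

Dey and Cherkaoui [1] propose β-transformations for this purpose in zero-knowledge routing. They take $\beta$ to be a Pisot number, an algebraic integer whose other conjugates lie inside the unit circle, and present this choice as necessary. A theorem of Schmidt [4] supports them. For Pisot $\beta$, every orbit in $\mathbb Q(\beta)$ is finite, and this can happen only for Pisot and Salem numbers. A projection, however, needs just one orbit, and the designer chooses it. So we ask: *for which slopes is there an orbit that both preserves distances and has a small exact state?*

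Earlier work does not decide this. Periodic representations exist in many non-Pisot bases [5], but they use enlarged digit sets and are not orbits of the map. Short-seed JL matrices [6], [7] and restricted isometries from the Legendre symbol [8] place no dynamical constraint on the entries. The generators of [6], [7] use fewer random bits than ours, and we do not compete on that measure. The closest lower bounds concern column sparsity [9] and the dimension of random Toeplitz embeddings [10]. We know of no earlier small-state construction for a non-Pisot slope, and of no earlier lower bound on the Hankel rank of a JL matrix.

There are three contributions. First, we isolate a condition on the orbit of $1/2$ that holds for a dense set of non-Pisot slopes (Lemmas 1 and 2) and yields optimal JL matrices from polylogarithmic states (Theorem 1). Second, we prove the Hankel-rank bound (Theorem 2). Third, we deduce that all transcendental slopes, and rational slopes of large denominator, need a state comparable to the whole matrix (Theorem 3).

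## II. Construction

Fix $\beta>1$ and let $Tx=T_\beta x=\beta x-\lfloor\beta x\rfloor$ on $[0,1)$. A *generator* consists of a seed $x_0$, a gap $g\ge1$, a center $c\in\mathbb R$ and a scale $s>0$. With $n=md$ and $x_j=T^jx_0$, put
$$
z_k=\frac{x_{gk}-c}{s},\qquad A_{ij}=z_{id+j},\qquad \Phi=\frac{A}{\sqrt m},
$$
where $0\le i<m$ and $0\le j<d$. In [1], $c$ and $s$ are the mean and standard deviation of the Parry measure. Our orbits do not sample that measure, and we standardize them with $c=s=1/4$. Our lower bounds hold for all $c$ and $s$.

We call $\Phi$ an *$\varepsilon$-embedding* of a set $X$ if $\big|\|\Phi v\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ for every difference $v$ of two points of $X$. Unmarked norms are Euclidean, and logarithms are natural.

As in [1], exact arithmetic takes place in $\mathbb Q(\beta)$. The *size* of $x\in\mathbb Q(\beta)$ is the least integer $b\ge0$ with the following property.

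- If $\beta$ is algebraic of degree $D$, then $x=(p_0+p_1\beta+\dots+p_{D-1}\beta^{D-1})/Q$ with integers $p_i,Q$ of absolute value at most $2^b$.
- If $\beta$ is transcendental, then $x=F(\beta)/G(\beta)$ with $F,G\in\mathbb Q[t]$ of degree at most $b$. The lengths of the coefficients are not charged.

The *state size* of a generator with $x_0\in\mathbb Q(\beta)$ is the largest size among $x_0,\dots,x_{g(n-1)}$.

Call $\beta$ a *switching slope* if, for some $\nu\ge1$,
$$
T^\nu(\tfrac12)=\tfrac12,\qquad T^j(\tfrac12)+\frac{\beta^j}{2(\beta^\nu-1)}<1\quad(0\le j<\nu).\tag{1}
$$
Twice the first equation is a monic integer equation in $\beta$, so $\beta$ is an algebraic integer. We write $\theta=\beta^\nu$ and $y_*=1/(2(\theta-1))$. The case $j=0$ gives $\theta>2$ and $y_*<1/2$.

## III. Theory

We write $\oplus$ for addition modulo 2.

**Lemma 1 (A switching slope computes parity).** *Assume (1). Given bits $\pi_0,\tau_1,\tau_2,\dots$, put $\pi_j=\pi_0\oplus\tau_1\oplus\dots\oplus\tau_j$ and*
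$$
\xi_j=\frac{\pi_j}{2}+\frac12\sum_{l\ge1}\tau_{j+l}\,\theta^{-l}.\tag{2}
$$
*Then $\xi_j\in[0,1)$ and $T^\nu\xi_j=\xi_{j+1}$.*

*Proof.* Write $\xi_j=u+y_j$ with $u=\pi_j/2$ and $0\le y_j\le y_*<1/2$. Since $T0=0$, condition (1) gives $T^iu+\beta^iy_j<1$ for $i<\nu$ and for both values of $u$. By induction, $T^i\xi_j=T^iu+\beta^iy_j$ for $i<\nu$. One more step gives
$$
T^\nu\xi_j\equiv u+\theta y_j=\frac{\pi_j+\tau_{j+1}}2+y_{j+1}\equiv\xi_{j+1}\pmod 1 .
$$
Both ends lie in $[0,1)$, so they are equal. ∎

The seed (2) is linear in the bits $\tau_l$, which will keep its size small. The orbit displays their running parity, which is far from linear over the reals.

**Lemma 2 (Switching slopes are dense).** *Every open interval $I\subset(1,\infty)$ contains a switching slope that is neither Pisot nor Salem, and hence has a second conjugate outside the closed unit disk.*

*Proof.* The Pisot numbers form a closed countable set [12]. After shrinking $I$, we may assume that it contains none of them and that $\inf I>1$.

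We first find $\beta_0\in I$ and $h\ge1$ with $T_{\beta_0}^h(1/2)=0$, the analogue of Parry's density theorem for finite expansions of 1 [11]. Suppose there are none, and let $u_j(\beta)=T_\beta^j(1/2)$. Then $\beta u_j(\beta)$ is never an integer, so by induction each $u_j$ is a single polynomial on $I$. From $u_1'=1/2$ and $u_{j+1}'=u_j+\beta u_j'$ we get $u_j'\ge(\inf I)^{j-1}/2$. This contradicts $0\le u_j<1$ for large $j$.

Let $a_1,\dots,a_h$ be the digits of $1/2$ in base $\beta_0$. Define $f_0=1/2$ and $f_{j+1}(t)=tf_j(t)-a_{j+1}$. By induction, $f_1,\dots,f_h$ are nonnegative and strictly increasing on $[\beta_0,\infty)$, and $f_h(\beta_0)=0$. Choose $\beta_1>\beta_0$ in $I$ and $\kappa<1$ such that $f_j\le\kappa$ on $[\beta_0,\beta_1]$ for $j\le h$. On that interval, $T_\beta^j(1/2)=f_j(\beta)$ for $j\le h$.

For large $\nu$, the intermediate value theorem gives $\beta\in(\beta_0,\beta_1)$ with
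$$
\beta^{\nu-h}f_h(\beta)=\tfrac12 .\tag{3}
$$
Then $T^j(1/2)=\beta^{j-\nu}/2$ for $h\le j\le\nu$, so $T^\nu(1/2)=1/2$. The left side of the inequality in (1) is at most $\kappa+\beta_1^hy_*$ for $j<h$. For $h\le j<\nu$ it equals $\beta^{j-\nu}(1+y_*)\le(1+y_*)/\beta_0$. Since $y_*\to0$ as $\nu\to\infty$, condition (1) holds for large $\nu$.

Finally, a Salem number is conjugate to its reciprocal [12]. If $\beta$ were Salem, (3) would give $\beta^{h-\nu}f_h(1/\beta)=1/2$, which fails for large $\nu$. ∎

In particular, there are switching slopes below $1.3247\ldots$, where no Pisot number exists.

The input to the parity will be a few short periodic tapes. Adding tapes of coprime lengths is an old device from telegraph ciphers [13], and the isolation argument below is standard in tabulation hashing [14].

**Lemma 3 (Short tapes give limited independence).** *Let $n\ge2$ and $k\ge1$. Let $P_1<\dots<P_r$ be the shortest initial list of primes with product at least $n^k$. Let $\omega_i:\mathbb Z\to\{0,1\}$ be independent, uniformly random, $P_i$-periodic functions. Then $P_r=O(k\log n)$, and the bits*
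$$
\sigma_j=\omega_1(j)\oplus\dots\oplus\omega_r(j),\qquad 0\le j<n,
$$
*are uniform and $k$-wise independent.*

*Proof.* The bound on $P_r$ is Chebyshev's estimate. Take a nonempty set $U$ of at most $k$ indices, and fix $j\in U$. The product of $|j-j'|$ over $j'\in U\setminus\{j\}$ is less than $n^k$, so some $P_i$ does not divide it. The table entry $\omega_i(j)$ then occurs exactly once in $\bigoplus_{j'\in U}\sigma_{j'}$, which is therefore unbiased. As this holds for all such $U$, the bits are uniform and $k$-wise independent. ∎

We also use a standard moment bound. If $A'$ is an $m\times d$ matrix of independent uniform signs and $\|u\|=1$, Bernstein's inequality [15, Thm. 2.8.1] gives, for $\ell\ge2$,
$$
\Big(\mathbb E\,\big|\tfrac1m\|A'u\|^2-1\big|^\ell\Big)^{1/\ell}\le C\Big(\sqrt{\ell/m}+\ell/m\Big).\tag{4}
$$
For even $\ell$, the integrand is a polynomial of degree $2\ell$ in the entries. Hence $2\ell$-wise independence suffices, as in [6].

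**Theorem 1 (Optimal dimension from a small exact state).** *Let $\beta$ be a switching slope, $\varepsilon,\delta\in(0,1/2]$ and $N\ge2$. Let $m\ge C_0\varepsilon^{-2}\log(N/\delta)$, where $C_0$ is an absolute constant, and put $\Lambda=\log(N/\delta)\log(md)$. There are a gap $g=O_\beta(\Lambda)$ and a random seed $x_0$, determined by $O(\Lambda^2)$ fair bits, such that:*

*(a) the orbit of $x_0$ is always periodic, and all its points have size $O_\beta(\Lambda^3)$;*

*(b) for each set $X$ of at most $N$ points in $\mathbb R^d$, the matrix $\Phi$ with $c=s=1/4$ is an $\varepsilon$-embedding of $X$ with probability at least $1-\delta$.*

*Proof.* Let $\ell$ be the least even integer with $\ell\ge\log(N^2/\delta)$. Take the tapes of Lemma 3 with $k=2\ell$, and define $\sigma_j$ by the same formula for all $j\ge0$. Set
$$
h=\lceil\log_2(16\sqrt d/\varepsilon)\rceil,\qquad R=h+r,\qquad g=\nu R .
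$$
Then $R$ and $P_r$ are $O(\Lambda)$, and the tapes contain $\sum_iP_i=O(\Lambda^2)$ bits. For $j\ge0$, put
$$
\tau_{jR+1}=\dots=\tau_{jR+h}=0,\qquad \tau_{jR+h+i}=\omega_i(j)\oplus\omega_i(j+1)\quad(1\le i\le r).
$$
Take $\pi_0=\sigma_0$ and $x_0=\xi_0$.

(a) The sequence $\tau$ is periodic, hence so are $\pi$ and $\xi$. Split $\tau$ into $r$ sequences, the $i$th supported on the indices congruent to $h+i$ modulo $R$. The $i$th sequence has period $RP_i$. Its contribution to the series in (2) is a sum of at most $P_i$ powers $\theta^a$ with $0\le a<RP_i$, divided by $\theta^{RP_i}-1$. Define
$$
G(t)=2\prod_{i=1}^r\big(t^{gP_i}-1\big),\qquad \Delta=\deg G=O_\beta(\Lambda^3).
$$
Then $\xi_j=F(\beta)/G(\beta)$, where $F\in\mathbb Z[t]$ has degree at most $\Delta$ and the absolute values of its coefficients sum to at most $2^r(1+\sum_iP_i)$.

A step of $T$ replaces $F$ by $tF-aG$ for a digit $0\le a<\beta$, and every orbit point is fewer than $\nu$ steps past some $\xi_j$. So for every orbit point $x$, the number $G(\beta)x$ lies in $\mathbb Z[\beta]$ and all its conjugates have modulus $2^{O_\beta(\Delta)}$.

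Let $Q$ be the absolute value of the field norm of $G(\beta)$. It is a positive integer bounded by $2^{O_\beta(\Delta)}$. The characteristic polynomial of $G(\beta)$ shows that $Q/G(\beta)\in\mathbb Z[\beta]$. Up to sign, each conjugate of this quotient is a product of $D-1$ conjugates of $G(\beta)$. Thus $Qx\in\mathbb Z[\beta]$, with all conjugates bounded by $2^{O_\beta(\Delta)}$. Inverting the fixed Vandermonde matrix of the conjugates of $\beta$ gives the same bound for its integer coordinates.

(b) The parities telescope, so $\pi_{jR}=\sigma_j$. By Lemma 1, $x_{gj}=\xi_{jR}$. The $h$ zeros that follow position $jR$ give $0\le x_{gj}-\sigma_j/2\le\theta^{-h}y_*$. Therefore
$$
|z_j-(2\sigma_j-1)|\le2^{1-h}\le\frac{\varepsilon}{8\sqrt d}.
$$
Let $A'$ be filled with the signs $2\sigma_j-1$. The Frobenius norm of $\Phi-A'/\sqrt m$ is then at most $\varepsilon/8$.

For large $C_0$, the right side of (4) is at most $\varepsilon/(2e)$. By Markov's inequality, a unit vector $u$ satisfies $\big|\|A'u\|^2/m-1\big|\le\varepsilon/2$ except with probability $e^{-\ell}\le\delta/N^2$. In that case
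$$
\big|\|\Phi u\|^2-1\big|\le\frac\varepsilon2+\frac\varepsilon8\Big(2\sqrt{3/2}+\frac\varepsilon8\Big)\le\varepsilon .
$$
A union bound over the normalized differences of $X$ finishes the proof. ∎

The size of the state is governed by the sum of the tape lengths, while the independence is governed by their product. One fixed slope serves all $N$, $d$ and $\varepsilon$.

## IV. Why Not Every Slope: The Cost of Exact Reproduction

The *Hankel rank* of $z_0,\dots,z_{n-1}$ is the largest rank of a matrix $(z_{o+a+a'})_{0\le a,a'<n_0}$ with $o\ge0$ and $o+2n_0-2<n$. We show that for most slopes a small state forces a small Hankel rank, and then that distance preservation forces a large one. The first step adapts the determinant method of Kronecker and Pisot [12, Ch. I].

**Lemma 4 (A small state forces low rank).** *Let $\beta$ be transcendental, or let $\beta=p/q$ in lowest terms with $q\ge2\sqrt n$. If a generator has state size $b$, then $z$ has Hankel rank at most $2b+2$.*

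*Proof.* Let $K=g(n-1)-b-1$. If $K<0$, then $b\ge n-1$ and the claim is trivial. Deleting the last $b+1$ columns of a Hankel matrix of $z$ leaves only entries that come from states $x_j$ with $j\le K$. Undoing the centering changes the rank by at most 1. So it suffices to show that a matrix $(x_{g(o+a+a')})$ involving only such states has rank at most $b$.

*Transcendental $\beta$.* Write $x_j=\rho_j(\beta)$ with $\rho_j\in\mathbb Q(t)$. Then $\rho_{j+1}-t\rho_j$ is an integer. Let $\deg\rho$ denote the degree of the numerator minus that of the denominator. If $\deg\rho_j\ge0$, then $\deg\rho_{j+b+1}\ge b+1$, which is impossible for $j\le K$.

Write $\rho_0=F/G$ with $\deg G\le b$. It follows that $\rho_j=(t^jF\bmod G)/G$ for $j\le K$. So $x_j$ is a fixed linear functional of the class of $t^j$ in $\mathbb R[t]/(G)$. Our matrix lists the values of a bilinear form on this space at the pairs $(t^{ga},t^{ga'})$, and has rank at most $\deg G\le b$.

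*Rational $\beta$.* Let $v$ be the valuation at a prime dividing $q$. If $v(x_j)<v(q)$, then $v(x_{j+i})\le-i$ for all $i\ge1$. Taking $i=b+1$ shows that this is impossible for $j\le K$. In particular, the reduced denominator $Q\le2^b$ of $x_0$ is coprime to $q$. At the other primes, denominators do not grow along the orbit.

Hence, for $j\le K$, we have $x_j=qY_j/Q$ with integers $0\le Y_j<Q/q$. For $j<K$ they satisfy $qY_{j+1}\equiv pY_j\pmod Q$. In a $k\times k$ submatrix of $(Y_{g(o+a+a')})$, every row is therefore congruent modulo $Q$ to a multiple of the first. Its determinant is divisible by $Q^{k-1}$. By Hadamard's inequality, its absolute value is at most $(\sqrt k\,Q/q)^k\le(Q/2)^k$. If it is nonzero, then $2^k\le Q$, so $k\le b$. ∎

The hard point set consists of windowed tones. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$ and define
$$
u_l(j)=\sqrt{2/d}\,\sin(\pi j/d)\,\mathrm e(-2lj/d),\qquad 0\le j<d,\quad 0\le l<\lfloor d/2\rfloor .
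$$
These vectors are orthonormal, because $2\sin^2(\pi j/d)=1-\cos(2\pi j/d)$ contains only the frequencies $0,\pm1$. Let $X_d\subset\mathbb R^d$ consist of $0$, the standard basis vectors, and the real and imaginary parts of the $u_l$. Then $|X_d|\le2d+1$. Any real matrix $\Phi$ that is a $\frac12$-embedding of $X_d$ satisfies
$$
\|\Phi\|_F^2\le2d,\qquad\|\Phi u_l\|\le2,\qquad\|\Phi u_l-\Phi u_{l'}\|\ge1\quad(l\ne l').\tag{5}
$$

For a block of $M$ rows, put $n_0=\lceil Md/2\rceil$ and
$$
w_k=\frac{\min(k+1,\,2n_0-1-k)}{n_0}\quad(0\le k<Md),\qquad W=\operatorname{diag}(w_{id})_{0\le i<M}.
$$
Let $\mathcal F=M^{-1/2}(\mathrm e(ii'/M))_{i,i'}$ be the unitary Fourier matrix. The first estimate in the next proof is a finite form of the easy half of Peller's trace-class criterion [16].

**Lemma 5 (Low rank makes the images compressible).** *Suppose that $\|\Phi\|_F^2\le2d$ and that the entries of $\Phi$, read row by row, have Hankel rank $L$. Let $B$ be a block of $M$ consecutive rows. Then $WBu_l=\mathcal Fc_l+\eta_l$, where*
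$$
\sum_l\|c_l\|_1\le C\sqrt{Ld},\qquad\sum_l\|\eta_l\|^2\le\frac{8d}{M^2}.
$$

*Proof.* Let $n'=Md$, let $z'_0,\dots,z'_{n'-1}$ be the entries of $B$, and let $H=(z'_{a+a'})_{0\le a,a'<n_0}$. Its nuclear norm satisfies $\|H\|_*\le\sqrt L\,\|H\|_F\le\sqrt{2Ldn_0}$. For $0\le\omega<n'$, put $v_\omega=(\mathrm e(-\omega a/n'))_{a<n_0}$ and
$$
\zeta(\omega)=\frac1{\sqrt{n'}}\sum_kw_kz'_k\,\mathrm e(-\omega k/n')=\frac{v_\omega^{\mathsf T}Hv_\omega}{n_0\sqrt{n'}} .
$$
For unit vectors $f,f'$, Cauchy–Schwarz and Parseval give $\sum_\omega|v_\omega^{\mathsf T}f|\,|v_\omega^{\mathsf T}f'|\le n'$. Applying this to the singular value decomposition of $H$ yields
$$
\|\zeta\|_1\le\frac{\sqrt{n'}}{n_0}\|H\|_*\le2\sqrt{Ld}.
$$

Let $B^w$ be the block filled with the numbers $w_kz'_k$. Fourier inversion at $k=id+j$ gives $B^wu_l=\mathcal Fc_l$, where
$$
c_l(i')=\sum_{\omega\equiv i'\ (\mathrm{mod}\ M)}\zeta(\omega)\,\gamma_l(\omega/n'),\qquad\gamma_l(\alpha)=\frac1{\sqrt d}\sum_ju_l(j)\,\mathrm e(\alpha j).
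$$
The second differences of the sine window, extended by zero, have $\ell_1$-norm $O(1/d)$. Two summations by parts give
$$
|\gamma_l(\alpha)|\le C\min\big\{1,\ (d\,\operatorname{dist}(\alpha-2l/d,\mathbb Z))^{-2}\big\}.
$$
Hence $\sum_l|\gamma_l(\alpha)|=O(1)$ uniformly in $\alpha$, which proves the first bound.

Along one row, $w_k$ varies by at most $d/n_0\le2/M$. So $\|WB-B^w\|_F^2\le8d/M^2$. Bessel's inequality gives the second bound for $\eta_l=(WB-B^w)u_l$. ∎

In signal terms, a low-rank sequence has few strong frequencies, and a typical input tone excites only about $L/d$ of them. There are too few such outputs to keep all the tones apart.

**Theorem 2 (JL matrices have large Hankel rank).** *There are absolute constants $c_1,d_0>0$ with the following property. Let $d\ge d_0$, and let $\Phi\in\mathbb R^{m\times d}$ be any $\frac12$-embedding of $X_d$. Then its entries, read row by row, have Hankel rank*
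$$
L\ge\frac{c_1\,d\log d}{J^3},\qquad J=\log\Big(2+\frac m{\log d}\Big).
$$

*Proof.* Put $h=\lceil(\log d)/100\rceil$, which is at least 2 for large $d$. Call the first $h$ and last $h$ rows *outer*, and the others *inner*.

*Step 1: cover the inner rows.* For each $M=\lceil m/2^t\rceil\ge2h$ with $t\ge0$, take the block of the first $M$ rows and the block of the last $M$ rows. There are $O(J)$ blocks. Their lengths sum to at most $8m$, and $\sum M^{-2}=O(h^{-2})$.

Consider an inner row at distance $i\ge h$ from the nearer of rows $0$ and $m-1$. Assign it to the shortest block at that end with $M\ge2i$. Then $M<4i$, so its weight in $W$ is at least $(i-1)d/(2id)\ge1/4$.

Define a linear map $\Psi$ on the direct sum of the spaces $\mathbb C^M$ as follows. In each block, apply $\mathcal F$, keep the assigned rows, and divide by their weights. Then $\|\Psi\|_{\mathrm{op}}\le4$. Concatenating the coefficient vectors from Lemma 5, we can write the inner part of $\Phi u_l$ as $\Psi c_l+\eta_l'$, where
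$$
\sum_l\|c_l\|_1\le CJ\sqrt{Ld},\qquad\sum_l\|\eta'_l\|^2\le Cd/h^2 .
$$
By Markov's inequality, for large $d$ at least $d/4$ indices $l$ satisfy
$$
\|c_l\|_1\le\lambda:=C'J\sqrt{L/d},\qquad\|\eta'_l\|\le\tfrac1{16}.\tag{6}
$$

*Step 2: count the possible images.* The outer parts lie in a ball of radius 2 in real dimension at most $4h$. This ball has a $\frac18$-net of size at most $33^{4h}\le d^{1/4}$.

If $\lambda<1/64$, each image satisfying (6) is within $1/4$ of a net point padded with zeros. By (5) these net points are distinct, so $d/4\le d^{1/4}$, which is false. Hence $\lambda\ge1/64$.

Under (6), $\Psi c_l$ lies in the convex hull of $0$ and the columns of $\Psi$ multiplied by $\pm2\lambda$ and $\pm2\mathrm i\lambda$. These are at most $32m+1$ vectors of norm at most $8\lambda$. We use Maurey's argument [17]. The average of $k$ independent samples from the convex combination has mean square error at most $(8\lambda)^2/k$. So, for $k=\lceil(128\lambda)^2\rceil$, the vector $\Psi c_l$ is within $1/16$ of one of at most $\binom{32m+k}{k}$ averages.

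Each image satisfying (6) is thus within $1/4$ of a pair consisting of a net point and an average. By (5) the pairs are distinct. Therefore $\binom{32m+k}{k}\ge d^{3/4}/4\ge\sqrt d$, and
$$
k\log\big(e(1+32m/k)\big)\ge\tfrac12\log d .
$$
The left side increases with $k$. At $k=a(\log d)/J$ with $0<a<1/2$, it is $O(a\log(1/a)\log d)$. Hence $k=\Omega((\log d)/J)$. On the other hand, $\lambda\ge1/64$ gives $k=O(\lambda^2)=O(J^2L/d)$. Comparing the two bounds proves the theorem. ∎

Theorem 2 applies to any generator, chaotic or not. An orbit that visits $P$ states has Hankel rank at most $P$, since a state determines a row of the Hankel matrix. So for $m=O(\log d)$, even a Pisot orbit must visit $\Omega(md)$ distinct states to embed $X_d$.

**Theorem 3 (Generic slopes need a large state).** *Let $d$ be sufficiently large and $m\le d$.*

*(a) Let $\beta$ be transcendental, or rational with reduced denominator at least $2\sqrt{md}$. Every generator that gives a $\frac12$-embedding of $X_d$ has state size $\Omega(d\log d/J^3)$, with an absolute constant. This is always $\Omega(d/\log^2d)$, and it is $\Omega(md)$ when $m=O(\log d)$.*

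*(b) Let $m=\lceil C\log d\rceil$ with $C$ a large absolute constant. For each transcendental $\beta$, the least state size of such a generator is $\Theta_\beta(md)$.*

*Proof.* Part (a) combines Lemma 4 and Theorem 2.

For the upper bound in (b), choose $g=O_\beta(1)$ with $\beta^g\ge2$ and $\beta^{-1}<1-\beta^{-g}$. Take independent fair bits $\sigma_k$ for $k<2n$, and put $\sigma_k=0$ afterwards. Let $x_0=\sum_k\sigma_k\beta^{-1-gk}$. Every tail of this expansion is less than 1, so $T$ shifts it, and the state size is at most $2gn$.

For suitable $c$ and $s$, we have $z_k=\sum_{i\ge0}\beta^{-gi}(2\sigma_{k+i}-1)$. Thus $A=\sum_i\beta^{-gi}A^{(i)}$, where $A^{(i)}$ has independent sign entries for $i\le n$. For every $i$ and every unit vector $u$, we also have $\|A^{(i)}u\|\le\sqrt{md}$.

Take $\ell=\lceil 3\log d\rceil$. By (4) and Minkowski's inequality, the $L^\ell$-norm of $\|(A-A^{(0)})u\|/\sqrt m$ is $O(\beta^{-g})$. For large $g$ and $C$, Markov's inequality and (4) give
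$$
\|(A-A^{(0)})u\|/\sqrt m\le\tfrac1{16},\qquad\big|\|A^{(0)}u\|^2/m-1\big|\le\tfrac14,
$$
except with probability $2d^{-3}$. A union bound over the $O(d^2)$ normalized differences gives a $\frac12$-embedding. ∎

*Deployment path.* For a switching slope, the designer draws the tapes, tests the centroid distances and repeats on failure. With $\delta=1/2$, at most two trials are needed on average. The state consists of $D$ integers over the fixed denominator $Q$. A step applies the companion matrix of $\beta$ and subtracts $Q$ times the digit from the constant coordinate. By Theorem 1(a), these updates never wrap around in a prime field of suitable size $2^{O_\beta(\Lambda^3)}$.

## V. Examples and Comparison

The results are asymptotic, their constants are not optimized, and we report no experiments. The switching condition can be checked by hand.

Take integers $1\le a<a'\le2a$, and let $\beta>\beta'$ be the roots of $f(t)=t^2-2at-(2a'+1)$. Since $f(-1)<0$ and $f(-2)\ge3$, we have $-2<\beta'<-1$. So $\beta>3$ is a quadratic integer that is not Pisot. The relations $\beta=2a+|\beta'|$ and $\beta|\beta'|=2a'+1$ give the cycle $1/2\mapsto|\beta'|/2\mapsto1/2$. Moreover,
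$$
1-\frac{|\beta'|}2=\frac{f(-2)}{2(\beta+2)}\ge\frac3{2(\beta+2)}>\frac{\beta}{2(\beta^2-1)} .
$$
Thus (1) holds with $\nu=2$. The smallest member of the family is $1+\sqrt6$, with conjugate $1-\sqrt6\approx-1.449$.

Table I compares slopes on the same instance.

**Table I.** Least state size for a $\frac12$-embedding of $X_d$ with $m=\lceil C\log d\rceil$ rows.

| Slope | State size | Source |
|---|---|---|
| $1+\sqrt6$, and a dense set of other non-Pisot slopes | $O_\beta(\log^6d)$ | Lemma 2, Theorem 1 |
| Rational, denominator at least $2\sqrt{md}$ | $\Omega(d\log d)$ | Theorem 3(a) |
| Transcendental | $\Theta_\beta(d\log d)$ | Theorem 3(b) |

## VI. Conclusion

An exactly reproducible JL projection with a small state does not require a Pisot slope. One algebraic relation, which returns $1/2$ to itself with the margin in (1), lets the map compute parities and gives optimal embeddings from polylogarithmic states. Some algebraic relation is necessary, since every transcendental slope needs a state of the order of the matrix. Both behaviors occur in every interval of slopes.

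We have not classified the algebraic slopes. Condition (1) is only sufficient, and Lemma 4 does not cover a fixed rational slope such as $3/2$ as $d\to\infty$. Whether the exponent 3 in Theorem 1 can be lowered also remains open.
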